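# Learning Unnormalized Statistical Models at the Optimal Noise Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation and importance-sampled maximum likelihood learn an unnormalized model from data samples and noise samples. Their guarantees typically need a correct model, or importance weights that are controlled at every parameter. We remove both requirements and determine the worst-case cost of the noise. If $\rho$ bounds the ROC curve of data against noise, this cost is governed by $\Psi(\tau)=\int_0^\tau\rho(u)\,du/u$.

1. For any class of $2^d$ models, a one-pass algorithm with $n$ data samples and $m$ noise samples comes within $O(d/n+\Psi(d/m))$ of the best model in expected log-loss. Here $d$ is at least logarithmic in $n$ and in a known bound on that model's log partition function. For Lipschitz models with $d$ parameters, the bound holds up to one logarithmic factor.
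2. For $d\le\min\{n,m\}$, no black-box algorithm has a better worst-case rate. This holds for every $\rho$, after rescaling its argument by two. When $d$ and $\Psi(d/m)$ tend to infinity, the minimax excess loss is $(1+o(1))\Psi(d/m)$.
3. For exponential families with bounded features and parameters, the algorithm runs in polynomial time. Its output lies outside the model class, and methods that return a parameter can need exponentially many samples.

## 1 Introduction

We study how to fit a data distribution $P$ with a model

$$p_\theta(x)=\frac{e^{f(x;\theta)}}{Z(\theta)},\qquad Z(\theta)=\int e^{f(x;\theta)}dx,\qquad\theta\in\Theta,$$

where $f$ can be evaluated but $Z$ cannot. A common remedy is a noise distribution $Q$, with a density $q>0$ that is easy to sample and evaluate. Noise-contrastive estimation (NCE) classifies data against noise (Gutmann and Hyvärinen, 2012). Jiang et al. (2023) instead write $Z(\theta)=\mathbb E_Q[e^{f}/q]$ and minimize the negative log-likelihood by compositional optimization. Their method, MECO, has the attractive feature that its target is the maximum likelihood fit, whatever the noise and whether or not the model is correct.

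MECO reaches accuracy $\epsilon$ in $O(1/\epsilon)$ steps under the Polyak–Łojasiewicz (PL) condition. The analysis also needs the weights $e^f/q$ to have bounded variance at every $\theta$. This condition concerns where the models put their mass, and it can fail badly even when the noise equals the data distribution. Jiang et al. recommend noise that resembles the data, but their bounds do not measure this resemblance.

This leaves a basic question: *how many noise samples are needed to match the likelihood of the best model, and which property of the noise decides this number?*

We answer it through the receiver operating characteristic (ROC). Suppose that a set of noise probability $u$ has data probability at most $\rho(u)$, and let

$$\Psi(\tau)=\int_0^\tau\frac{\rho(u)}{u}\,du. \tag{1}$$

This is the area under the ROC curve up to false positive rate $\tau$, on a logarithmic horizontal axis. Our contributions are as follows.

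1. We give an algorithm whose expected excess loss over any model $\theta$ is at most $10D/n+81\Psi(D/m)$. The complexity $D$ is $\widetilde O(d)$ for Lipschitz models with $d$ parameters, and it depends logarithmically on a bound for $|\log Z(\theta)|$. There is no variance, PL or well-specification assumption. Only the ROC curve of that one model's score matters, and the algorithm need not know it.
2. We prove a matching lower bound for every ROC curve, up to rescaling its argument by two. It applies to black-box algorithms, including those that choose their noise points adaptively. For finite classes, in the range stated in Theorem 3, the bounds agree up to universal constants. They agree to first order when $d$ and $\Psi(d/m)$ are large.
3. We implement the algorithm in polynomial time for bounded exponential families. In the same setting, every black-box method that returns a parameter can need exponentially many samples.

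For general nonconvex models our guarantees concern sample sizes, not running time.

## 2 Related Work

### 2.1 Noise-contrastive Estimation and Monte Carlo Likelihood

The asymptotic theory is due to Geyer (1994), Gutmann and Hyvärinen (2012) and Riou-Durand and Chopin (2018). Chehab et al. (2022) optimize the asymptotic variance of NCE over the noise for a fixed, correct model. Liu et al. (2022) and Lee et al. (2023) show that a poor noise can make NCE exponentially slow or inefficient. Ryu et al. (2025) give finite-sample rates for well-specified bounded exponential families. These works analyze particular estimators, whereas we seek the best achievable likelihood.

### 2.2 Partition Functions and Density Ratios

Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{\mathrm{KL}}$ draws when the log-ratio concentrates. McAllester and Stratos (2020) prove a related limit on estimating divergences.

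The closest characterization is that of Block and Shetty (2026), who determine the cost of estimating one partition function from the coverage profile of that model. Micaletto (2026) treats the version with draws from both distributions. Relative accuracy $\epsilon$ for $Z$ costs order $\epsilon^{-2}$ noise samples even for bounded ratios. We match the best likelihood to accuracy $\epsilon$ with $\widetilde O(Cd/\epsilon)$ noise samples when $P\le CQ$, even if the partition functions cannot be estimated at all.

Dudík et al. (2007) analyze maximum entropy estimation under misspecification, with the normalizer available. Gopalan et al. (2021) obtain set-wise guarantees for density ratios from two samples.

### 2.3 Aggregation and Improper Learning

For normalized densities, exponential weights give fast rates under misspecification (Vovk, 1990; Juditsky et al., 2008). Foster et al. (2018) implement them for logistic regression by log-concave sampling. These methods need the likelihood of each model, which is unavailable here.

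We borrow their framework and several other ingredients:

- the loss (2) below (Nguyen et al., 2010; Pihlaja et al., 2010);
- truncation of importance weights (Ionides, 2008);
- link functions that are both convex and log-concave (Paninski, 2004);
- the use of several learning rates at once (van Erven and Koolen, 2016).

To our knowledge, the characterization by (1), the capping lemma behind it and the lower bound are new.

## 3 The Proposed Method

For a density $g$, let $\mathcal L(g)=\mathbb E_P\log(q/g)$. This is the negative log-likelihood up to an additive constant. Write $\mathcal L(\theta)=\mathcal L(p_\theta)$ and $s_\theta=\log(p_\theta/q)$. Throughout, $f$ is finite and jointly measurable, $Z(\theta)<\infty$, and $\mathbb E_P|s_\theta|<\infty$. The distribution $P$ is otherwise arbitrary. If it is the empirical distribution of a training set, $\mathcal L(\theta)$ is the objective of MECO up to a constant.

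We learn a positive function $v$ and return the density proportional to $qv$. Since $\log z\le z-1$,

$$\mathcal L\Big(\frac{qv}{\mathbb E_Qv}\Big)\le\mathcal R(v):=-\mathbb E_P\log v+\mathbb E_Qv-1. \tag{2}$$

Let $k=m/n$. Each round is a *data round* with probability $\alpha=n/(n+m)$, and a *noise round* otherwise. We draw $x_t$ from $P$ or $Q$ accordingly and use the loss

$$\ell_t(v)=\begin{cases}-\log v(x_t)&\text{in a data round},\\ v(x_t)/k&\text{in a noise round}.\end{cases}$$

Its mean is $\alpha(\mathcal R(v)+1)$.

Large values of $v$ cannot be checked with few noise samples, so we cap them. For $M>0$, define

$$h_M(s)=\begin{cases}e^s,&s\le\log M,\\ M(1+s-\log M),&s>\log M,\end{cases}\qquad \bar h_M=\min\{h_M,2M\}.$$

The function $h_M$ is increasing, convex, log-concave and $M$-Lipschitz, and $\log\bar h_M$ is $1$-Lipschitz. Since the right cap is unknown, we run levels $j=0,\dots,J$ on the same samples, with

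$$J=\lceil\log_2(4n)\rceil,\qquad\eta_j=2^{-j-1},\qquad M_j=\frac{k}{4\eta_j}.$$

Fix a prior $\pi_0$ on $\Theta$ and a number $B\ge1$. Let $\pi$ be the product of $\pi_0$ and the uniform law on $[-B,B+1]$. For $\omega=(\theta,a)$, put $s_\omega=f(\cdot\,;\theta)-\log q-a$. Level $j$ has two kinds of experts.

- Expert $\omega$ predicts $\bar h_{M_j}(s_\omega)$. It is charged $-\log\bar h_{M_j}(s_\omega(x_t))$ in a data round, and $h_{M_j}(s_\omega(x_t))/k$ in a noise round.
- Expert $\star$ copies the current prediction of level $j-1$ and is charged its loss. At level $0$ it predicts the constant $M_0$.

The initial weight measure at each level is $W_0^j=\delta_\star+\pi/(32n)$. If expert $e$ predicts $w_e$ after $t$ rounds, level $j$ predicts

$$v_t^j=\left(\frac{\int\sqrt{w_e}\;W_t^j(de)}{\int W_t^j(de)}\right)^2\le 2M_j. \tag{3}$$

We average square roots because both losses are strictly convex in $\sqrt v$.

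**Algorithm 1: Capped Ratio Aggregation**

1. Draw $\hat t$ uniformly from $\{0,\dots,n+m-1\}$, and draw the types of $\hat t$ rounds independently. Repeat this whole step until there are at most $n$ data rounds and at most $m$ noise rounds.
2. For $t=1,\dots,\hat t$, draw $x_t$. At each level $j$, multiply the weight of each expert by $\exp(-\eta_j\cdot\text{charge})$.
3. Return $\hat p\propto q\,v^J_{\hat t}$.

**Difference from MECO:** MECO tracks the partition function of the current model. Algorithm 1 discards mass that the noise samples cannot check, so it never needs an accurate estimate of $Z(\theta)$.

**Difference from NCE:** Under misspecification, the logistic loss changes the target. Our output competes with the likelihood of the original, uncapped model.

## 4 Theoretical Analysis

We state the upper bound first, followed by the lower bounds and their consequences for the choice of noise. All proofs are in the appendix.

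### 4.1 The Excess Loss of the Proposed Method

**Definition 1.** An *ROC function* is a concave nondecreasing function $\rho:[0,\infty)\to[0,1]$ with $\rho(1)=1$. It is an *ROC bound for* $\theta$ if

$$P(s_\theta>c)\le\rho\big(Q(s_\theta>c)\big)\quad\text{for all }c\in\mathbb R.$$

This condition concerns the ordinary ROC curve of the score $f(\cdot\,;\theta)-\log q$, and it does not involve $Z(\theta)$. It holds for all $\theta$ if $P(A)\le\rho(Q(A))$ for all sets $A$. Since $\rho(u)/u$ is nonincreasing and $\rho\le1$, we have for $c\ge1$

$$\rho(\tau)\le\Psi(\tau),\qquad\Psi(c\tau)\le\min\{c\Psi(\tau),\ \Psi(\tau)+\log c\}. \tag{4}$$

**Definition 2.** Let $U_\theta$ be the set of $\theta'$ such that $|f(\cdot\,;\theta')-f(\cdot\,;\theta)|$ has mean at most $1/n$ under $P$ and at most $1/m$ under $Q$. The *complexity* of $\theta$ is

$$D(\theta)=\log\frac1{\pi_0(U_\theta)}+\log(99Bn^2).$$

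**Theorem 1.** *Let $\theta$ satisfy $|\log Z(\theta)|\le B$, let $\rho$ be an ROC bound for $\theta$, and let $D(\theta)\le D<\infty$. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L(\hat p)\le\mathcal L(\theta)+\frac{10D}{n}+\Psi\Big(\frac Dm\Big)+80\,\rho\Big(\frac Dm\Big). \tag{5}$$

*With the uniform prior, one may take:*

- *(a) $D=d\log2+\log(99Bn^2)$, if there are at most $2^d$ models;*
- *(b) $D=d\log(2B(n+m))+\log(99Bn^2)$, if $\Theta=[-1,1]^d$ and $\mathbb E|f(x;\theta')-f(x;\theta)|\le B\|\theta'-\theta\|_\infty$ for all $\theta'$, under both $P$ and $Q$.*

**Remark:** The coefficient of $\mathcal L(\theta)$ is one. The bound holds for all admissible pairs $(\theta,\rho)$ at once, so the algorithm attains the best trade-off between fit and noise cost.

**Theorem 2.** *Let $f(x;\theta)=\langle\theta,\phi(x)\rangle+b(x)$, with $\Theta=[-1,1]^d$ and $\|\phi(x)\|_1\le B$. Count an evaluation of $\phi$, $b$ or $q$ as one operation. A variant of Algorithm 1 uses the same samples and $\mathrm{poly}(d,n,m,B)$ arithmetic operations. It returns an explicit unnormalized density that satisfies Theorem 1(b), with $1/n$ added to the right side of (5).*

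### 4.2 Optimality

A *black-box algorithm* knows $q$ and $\Theta$. It receives $n$ independent points from $P$ and may choose $m$ further points adaptively. At each of these points it sees the whole function $f(x;\cdot)$. It then outputs a positive rule $F$, which defines $\hat p(x)\propto F(x,f(x;\cdot))$.

This covers Algorithm 1, NCE and MECO. It also covers MCMC training and noise obtained by perturbing the data, with $m$ counting the additional points evaluated.

Fix an ROC function $\rho$. Consider all instances with at most $2^d$ models, in which a best model has $|\log Z|\le B$ and $P(A)\le\rho(2Q(A))$ for all $A$. Let $\mathfrak M$ be the minimax value of $\mathbb E\mathcal L(\hat p)-\min_\theta\mathcal L(\theta)$ over these instances and all black-box algorithms. The factor two excludes the trivial case in which $\rho$ reveals that $P=Q$.

**Theorem 3.** *If $\log(2nB)\le d\le\min\{n,m\}$, then*

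$$\max\Big\{\frac{d}{288\,n},\ \frac{\Psi(d/m)}{450}\Big\}\le\mathfrak M\le\frac{80\,d}{n}+1296\,\Psi(d/m). \tag{6}$$

*Moreover, for every integer $K$ with $4\le K\le2^d$,*

$$\Big(1-\frac3K\Big)\Psi(d/m)-3K\le\mathfrak M\le\Psi(d/m)+163. \tag{7}$$

*The lower bounds hold already for well-specified instances.*

**Remark:** Thus $\mathfrak M\asymp d/n+\Psi(d/m)$, and misspecification costs at most a constant factor. If $d\to\infty$ and $\Psi(d/m)\to\infty$ through finite values, letting $K$ grow slowly gives $\mathfrak M=(1+o(1))\Psi(d/m)$.

**Remark:** The instances behind (6) lie in $d$-dimensional exponential families that satisfy Theorem 1(b) with $B=1+\Psi(d/m)$. That bound is therefore optimal up to its logarithmic factor.

The next result shows that leaving the model class is necessary.

**Proposition 1.** *Consider any black-box algorithm that returns a parameter $\hat\theta$. There is a well-specified instance of Theorem 2 with $d=1$ and $Q=P$ on which*

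$$\mathbb E\,\mathrm{KL}(P\,\|\,p_{\hat\theta})\ge\frac38\Big(\frac B2-\log\big(4(n+m)\big)\Big).$$

**Remark:** Such an algorithm needs $e^{\Omega(B)}$ samples and evaluations for constant accuracy. The sample sizes in Theorem 2 grow only with $\log B$.

### 4.3 Choosing the Noise Distribution

Theorem 1 justifies the advice of Jiang et al. (2023) to choose noise that resembles the data, provided that the output is capped. Two cases are useful.

1. If $P\le CQ$, we may take $\rho(u)=\min\{Cu,1\}$. Then $\Psi(\tau)=C\tau$ for $C\tau\le1$, and $\Psi(\tau)=1+\log(C\tau)$ otherwise. Accuracy $\epsilon\le1$ is reached with $n=O(D/\epsilon)$ and $m=O(CD/\epsilon)$.
2. If the Rényi divergence of order $\beta>1$ from $P$ to $Q$ is $r_\beta$, Hölder's inequality gives $P(A)\le(e^{r_\beta}Q(A))^{1-1/\beta}$. Hence

$$\Psi(\tau)\le\frac{\beta}{\beta-1}\,(e^{r_\beta}\tau)^{1-1/\beta}. \tag{8}$$

In general, only false positive rates below $D/m$ enter the bound. A good noise is one under which no very rare event is common in the data.

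## 5 Case Study: Gaussian Mean Estimation

We revisit the example of Liu et al. (2022) and Jiang et al. (2023). Let $P=\mathcal N(R,1)$ with $R\ge2$, $Q=\mathcal N(0,1)$, and $f(x;\theta)=\theta x-x^2/2$, with $\theta$ in a known interval $[-O(R),O(R)]$ that contains $R$. After rescaling $\theta$, Theorem 1(b) gives $D=O(\log(R(n+m)))$.

At the optimum, the importance weights have relative variance $e^{R^2}-1$. This quantity is absorbed into the constant of the $O(1/\epsilon)$ rate of MECO.

The ROC curve is $\rho(u)=\Phi(R+\Phi^{-1}(u))$, where $\Phi$ is the standard normal distribution function, and $r_\beta=\beta R^2/2$. Taking $\beta=1+t/R$ with $t\ge1$ in (8) gives

$$m\ge D\,e^{(R+t)^2/2}\quad\Longrightarrow\quad\Psi(D/m)\le(1+R)\,e^{-t^2/2}.$$

So any fixed accuracy is reached with $\exp(R^2/2+O(R\sqrt{\log R}))$ noise samples and $O(R^2)$ data samples.

For smaller budgets, note that $\rho$ is the distribution function of $\Phi(-x)$ under $P$. Hence $\Psi(\tau)=\mathbb E_P\log_+(\tau/\Phi(-x))$. Since $-\log\Phi(-x)=x_+^2/2+O(\log(2+|x|))$,

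$$\Psi(d/m)=\Big(\frac{R^2}{2}-\log\frac md\Big)_++O(R).$$

Here $R^2/2=\mathrm{KL}(P\|Q)$. By (7), for large worst-case classes with this ROC curve, each factor $e$ in the noise budget buys one nat of likelihood, to first order, until the divergence is used up. This lower bound concerns black-box classes. The Gaussian model itself has a known normalizer.

## 6 Conclusion

In the black-box setting, the worst-case cost of a noise distribution is the logarithmic area under its ROC curve against the data. A capped aggregate attains this cost under misspecification, and does so in polynomial time for bounded exponential families. Our bounds hold in expectation, and we report no experiments. Particular models with known structure can be easier. It remains open whether the same rate can be reached with updates as cheap as those of MECO.

## Appendix A: Analysis

### A.1 Proof of Theorem 1

We may assume that $\Psi$ is finite. For a function $s$, define

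$$\mathcal R_M(s)=-\mathbb E_P\log\bar h_M(s)+\mathbb E_Qh_M(s)-1.$$

The mean charge of expert $\omega$ at level $j$ is $\alpha(\mathcal R_{M_j}(s_\omega)+1)$.

Capping loses likelihood on the data but also reduces the total mass. The first lemma offsets these two effects at each threshold.

**Lemma 1.** *Let $\rho$ be an ROC bound for $\theta$, and let $\tau>0$. If $M\ge2\rho(\tau)/\tau$, then $\mathcal R_M(s_\theta)\le\mathcal L(\theta)+\Psi(\tau)$.*

*Proof.* Write $s=s_\theta$, $\lambda=\rho(\tau)/\tau$ and $A_t=\{s>\log M+t\}$. Since $\mathbb E_Qe^s=1$ and $\mathcal L(\theta)=-\mathbb E_Ps$,

$$\begin{aligned}\mathcal R_M(s)-\mathcal L(\theta)&=\mathbb E_P[s-\log\bar h_M(s)]-\mathbb E_Q[e^s-h_M(s)]\\&=\int_0^\infty\big[\kappa(t)P(A_t)-M(e^t-1)Q(A_t)\big]\,dt,\end{aligned}$$

where $\kappa(t)=t/(1+t)$ for $t<1$ and $\kappa(t)=1$ for $t\ge1$. In both ranges $1-e^{-t}\ge\kappa(t)/2$. With $u=Q(A_t)$, the integrand is therefore at most

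$$\kappa(t)\,[\rho(u)-\lambda e^tu].$$

There are three cases.

- If $u>\tau$, then $\rho(u)\le\lambda u$, so the bracket is nonpositive.
- If $\tau e^{-t}<u\le\tau$, then $\rho(u)\le\lambda\tau\le\lambda e^tu$, so it is again nonpositive.
- If $u\le\tau e^{-t}$, the bracket is at most $\rho(\tau e^{-t})$.

Hence the integral is at most $\int_0^\infty\rho(\tau e^{-t})\,dt=\Psi(\tau)$. ∎

**Lemma 2.** *For every level $j$ and every set $U$ with $\pi(U)>0$,*

$$\mathbb E\,\mathcal R(v^J_{\hat t})\le\sup_{\omega\in U}\mathcal R_{M_j}(s_\omega)+\frac4n\Big(1+\frac1{\eta_j}\log\frac{33n}{\pi(U)}\Big).$$

*Proof.* Assume that the supremum is finite. Consider first an unconditioned run of $T=n+m$ independent rounds.

At level $i$, the map $r\mapsto r^{2\eta_i}$ is concave. The map $r\mapsto e^{-\eta_ir^2/k}$ is concave for $r^2\le k/(2\eta_i)=2M_i$. Every prediction at this level is at most $2M_i$, and every charge is at least the loss of the corresponding prediction. By Jensen's inequality and (3), the total weights satisfy

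$$|W^i_{t+1}|\le|W^i_t|\exp\big(-\eta_i\ell_{t+1}(v^i_t)\big).$$

So on every sample path and for every $N\le T$,

$$\sum_{t<N}\ell_{t+1}(v_t^i)\le\frac1{\eta_i}\log\frac{|W_0^i|}{|W^i_N|}. \tag{9}$$

For $i>j$, bound $|W_N^i|$ below by the weight of $\star$. The cumulative loss of level $i$ then exceeds that of level $i-1$ by at most $2^{i+1}/(32n)$. These terms sum to at most one, because $2^J<8n$.

For $i=j$, keep only the experts in $U$ and apply Jensen's inequality. Let $\bar c_t$ be their average charge under $\pi(\cdot\mid U)$. Combining the levels gives

$$\sum_{t<N}\big(\ell_{t+1}(v_t^J)-\bar c_{t+1}\big)\le\Lambda:=1+\frac1{\eta_j}\log\frac{33n}{\pi(U)}.$$

Let $G_t$ be the event that the first $t$ rounds respect both budgets. These events decrease with $t$, so we may take $N=\sum_{t<T}\mathbf 1_{G_t}$. Round $t+1$ is independent of $(G_t,v_t^J)$, and all losses and charges are bounded below. Taking expectations gives

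$$\alpha\sum_{t<T}\mathbb E\Big[\mathbf 1_{G_t}\Big(\mathcal R(v_t^J)-\sup_{\omega\in U}\mathcal R_{M_j}(s_\omega)\Big)\Big]\le\Lambda.$$

Markov's inequality gives $\Pr(G_t)\ge1-2t/T$. Hence $\alpha\sum_{t<T}\Pr(G_t)\ge\alpha T/4=n/4$. Finally, the rejection step of Algorithm 1 ensures that

$$\mathbb E\,\mathcal R(v^J_{\hat t})=\frac{\sum_{t<T}\mathbb E[\mathbf 1_{G_t}\mathcal R(v^J_t)]}{\sum_{t<T}\Pr(G_t)}.$$

The claim follows. ∎

We now apply Lemma 2 to

$$U=U_\theta\times[\log Z(\theta),\ \log Z(\theta)+1/n].$$

Since $\pi(U)\ge\pi_0(U_\theta)/(3Bn)$, we have $\log(33n/\pi(U))\le D$. For $\omega=(\theta',a)\in U$,

$$s_\omega=s_\theta+f(\cdot\,;\theta')-f(\cdot\,;\theta)-\xi\quad\text{with }0\le\xi\le1/n.$$

The monotonicity and Lipschitz properties of the link then give

$$\mathcal R_{M_j}(s_\omega)\le\mathcal R_{M_j}(s_\theta)+\frac2n+\frac{M_j}{m}.$$

We have $M_j/m=1/(4\eta_jn)$, $\eta_j\le1/2$ and $D\ge\log99$. By (2), it follows that

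$$\mathbb E\,\mathcal L(\hat p)\le\mathcal R_{M_j}(s_\theta)+\frac6n+\frac{4D+1/4}{\eta_jn}\le\mathcal R_{M_j}(s_\theta)+\frac{5D}{\eta_jn}.$$

Set $\tau=D/m$ and $\lambda=\rho(\tau)/\tau\le m$. Since $M_J\ge2m$, there is a smallest $j$ with $M_j\ge2\lambda$. If $j=0$, the last term equals $10D/n$. Otherwise $M_j<4\lambda$, and the last term equals $20DM_j/m\le80\rho(\tau)$. Lemma 1 now gives (5).

For (a), note that $\theta\in U_\theta$. For (b), $U_\theta$ contains every point of the cube within distance $1/(B(n+m))$ of $\theta$ in the maximum norm. Its prior mass is therefore at least $(2B(n+m))^{-d}$. ∎

### A.2 Proof of Theorem 2

We use the following result (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Let $V$ be a convex Lipschitz function on a unit cube, given by an evaluation oracle. One can sample the density proportional to $e^{-V}$ within total variation $\gamma$. One can also estimate $\int e^{-V}$ within a factor $1\pm\gamma$ with probability $1-\gamma$. Both tasks take time polynomial in the dimension, the Lipschitz constant and $1/\gamma$.

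Here $s_\omega(x)$ is affine in $\omega$. Both $h_M$ and $-\log\bar h_M=\max\{-\log h_M,-\log 2M\}$ are convex. So the weights of the experts $\omega$ form a log-concave function on a box. After rescaling the box, the logarithm of this function has Lipschitz constant $\mathrm{poly}(d,n,m,B)$.

Comparing the estimated integral with the weight of $\star$, we can draw an expert from the normalized weights within total variation $\gamma$ in polynomial time. Independent runs give independent draws.

At each time, process the levels in increasing order. At level $j$, let $H=\sqrt{2M_j}$, draw $S=\lceil\gamma^{-3}\rceil$ experts $e_1,\dots,e_S$, and replace (3) by

$$\tilde v=\min\Big\{H,\ \frac1S\sum_{i=1}^S\sqrt{w_{e_i}}+2\gamma H\Big\}^2.$$

Expert $\star$ at the next level copies $\tilde v$. Each such function has a description of polynomial size.

Let $v$ be the exact aggregate (3) of the same experts, and let $\gamma\le1/2$. For each $x$, Chebyshev's inequality shows that with probability at least $1-\gamma$,

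$$\sqrt{v(x)}\le\sqrt{\tilde v(x)}\le\sqrt{v(x)}+4\gamma H.$$

In all cases $2\gamma H\le\sqrt{\tilde v}\le H$, and $H^2<8m$. Conditionally on the past and on the lower levels, it follows that

$$\mathbb E\,\mathcal R(\tilde v)\le\mathcal R(v)+2\gamma\log(1/\gamma)+72\gamma m.$$

Inequality (9) still holds for the exact aggregate at each level, since it allows $\star$ to make any bounded positive predictions. The proof of Lemma 2 therefore goes through, with the above error added once per level after taking expectations. An inverse-polynomial $\gamma$ makes the total error at most $1/n$. ∎

### A.3 Proof of Theorem 3

**Upper bounds.** Since $99Bn^2\le(2nB)^7$, Theorem 1(a) applies with $D=8d$ and the ROC function $\rho(2\,\cdot)$. It gives

$$\mathfrak M\le80d/n+\Psi(16d/m)+80\rho(16d/m).$$

Both upper bounds follow from (4), $\rho\le1$ and $d\le n$.

For the lower bounds, put $\psi(y)=e^y-1-y\ge0$. On a finite space where $P>0$,

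$$\mathrm{KL}(P\|\hat p)=\sum_xP(x)\,\psi(y(x)),\qquad y=\log(\hat p/P). \tag{10}$$

**Construction.** We build cells that the data visit equally often, but whose sizes differ in a way that $m$ queries are unlikely to reveal.

We may assume that $\rho$ is strictly increasing on $[0,1]$. Otherwise, replace it by $(1-\varepsilon)\rho(u)+\varepsilon\min\{u,1\}\le\rho(u)$ and let $\varepsilon\to0$ at the end.

Fix integers $2\le K\le2^d$ and $L\ge1$, and set

$$d'=\Big\lfloor\frac{d}{\log_2K}\Big\rfloor,\qquad u_l=\frac{d'}{Km}\,2^{-Kl},\qquad\Delta_l=(K-1)\,l\log2.$$

Let $\delta_l=\rho(u_l)-\rho(u_{l+1})$ for $l<L$, and $\delta_L=\rho(u_L)$.

Let $Q$ be uniform on $N$ points, where $N$ is a large multiple of $K^2m2^{KL}$. Each point has a label, which is either "background" or a cell $(i,l,e)\in[d']\times[L]\times[K]$. The cells with first index $i$ form *block* $i$. For a hidden vector $\sigma\in[K]^{d'}$, the masses are as follows.

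| Label | $Q$-mass | $P$-mass |
|---|---|---|
| $(i,l,e)$ with $e\ne\sigma_i$ | $2^{-Kl}/(K^2m)$ | $\delta_l/(Kd')$ |
| $(i,l,\sigma_i)$ | $2^{-l}/(K^2m)$ | $\delta_l/(Kd')$ |
| background | the remainder | $1-\rho(u_1)$ |

The distribution $P$ is uniform within each label. Each block has $Q$-mass at most $1/(Km)$. So the background has $Q$-mass at least $1/2$, and this mass does not depend on $\sigma$.

Draw $\sigma$ uniformly, and arrange the labels uniformly at random with these proportions. Take $\Theta=[K]^{d'}$. Define $e^{f(x;\theta)}$ as the probability that a single point with the label of $x$ would have if $\sigma$ were $\theta$. Then $f(x;\cdot)$ depends only on the label of $x$. Also $P=p_\sigma$ and $Z(\sigma)=1$.

**The ROC condition.** Define an auxiliary law $Q'$ that is uniform within labels. It gives total mass $u_l-u_{l+1}$ to the cells with index $l<L$, and $u_L$ to those with index $L$, shared equally among the cells. It gives $1-u_1$ to the background. Then $Q'\le2Q$.

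Let $\tilde\rho$ be the piecewise linear function through $(0,0)$, the points $(u_l,\rho(u_l))$ for $l\le L$, and $(1,1)$. It is concave and at most $\rho$. The ratio $P/Q'$ equals the slopes of $\tilde\rho$, on sets whose $Q'$-masses are the lengths of the corresponding pieces. Therefore

$$P(A)\le\tilde\rho(Q'(A))\le\rho(2Q(A))\quad\text{for every }A.$$

**What the algorithm sees.** Fix $i$, $l$ and all coordinates of $\sigma$ other than $\sigma_i$. Draw probes $x_1,\dots,x_K$ independently, with $x_e$ uniform in cell $(i,l,e)$. The *record* consists of the probes, the data, the queries, their labels and the algorithm's random seed.

Reveal the probes first, then the data, then the queries. At every step, the unrevealed labels remain uniformly arranged. Compare this process with an ideal one in which:

- every probe and data point is placed at a uniformly random new position;
- every query at a new position receives an independent label with the $Q$-probabilities in the table.

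Let $\mu$ be the smallest $Q$-mass of a label, and let $r=n+m+K$. A probe or data point repeats an earlier position with probability at most $r/(\mu N)$. The label of a new query is within total variation $r/N$ of its ideal law. So the two records differ in total variation by at most $r^2/(\mu N)$, which tends to zero as $N\to\infty$.

In the ideal process, the law of the probes and data does not depend on $\sigma_i$. Neither do the probabilities of query labels outside block $i$. With probability at least $1-1/K$, no query at a new position falls in block $i$. Hence the $K$ laws of the true record, one for each value of $\sigma_i$, all dominate a common measure of mass at least $1-1/K-o(1)$.

**The loss on the probes.** Put $a_e=\log F(x_e,f(x_e;\cdot))$, which is a function of the record. From the table,

$$y(x_e)=a_e+\Delta_l\mathbf 1\{e=\sigma_i\}+c,$$

where $c$ does not depend on $e$. Using $z-1\ge\log z$, we get

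$$\frac1K\sum_e\psi(y(x_e))\ge\Gamma_{\sigma_i}(a):=\log\Big(\frac1K\sum_e\exp\big(a_e+\Delta_l\mathbf 1\{e=\sigma_i\}\big)\Big)-\frac1K\sum_ea_e-\frac{\Delta_l}K.$$

Each $\Gamma_{\sigma_i}$ is nonnegative by Jensen's inequality. Their average over $\sigma_i$ is convex in $a$, symmetric under permutations, and unchanged by adding a constant to $a$. It is therefore minimized at $a=0$, where it equals

$$g(l)=\log\frac{K-1+\exp(\Delta_l)}{K}-\frac{\Delta_l}{K}.$$

Integrate against the common measure and sum (10) over $(i,l)$. Each pair $(i,l)$ has $P$-mass $\delta_l/d'$. Letting $N\to\infty$ gives

$$\mathfrak M\ge\Big(1-\frac1K\Big)\sum_{l\le L}\delta_l\,g(l). \tag{11}$$

Summation by parts gives $\sum_{l\le L}l\delta_l=\sum_{l\le L}\rho(u_l)$. Also $\int_{u_{l+1}}^{u_l}\rho(u)\,du/u\le\rho(u_l)K\log2$. Thus

$$\lim_{L\to\infty}\sum_{l\le L}l\,\delta_l\ge\frac{\Psi(u_1)}{K\log2}. \tag{12}$$

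**The noise term in (6).** Take $K=2$, so that $u_1=d/(8m)$. By convexity,

$$g(l)=\log\cosh\big(\tfrac l2\log2\big)\ge l\,g(1)\ge l/20.$$

Equations (11), (12) and (4) give

$$\mathfrak M\ge\frac{\Psi(d/m)}{640\log2}\ge\frac{\Psi(d/m)}{450}.$$

To verify the second remark after Theorem 3, identify $[2]$ with $\{\pm1\}$. On cell $(i,l,e)$, the function $f$ equals a constant minus $\theta_ie\Delta_l/2$. This extends to an exponential family on $[-1,1]^d$. Its mean Lipschitz constant is at most $\frac{\log2}2\sum_l\rho(u_l)\le\Psi(d/m)$ under $P$, and at most one under $Q$.

**The lower bound in (7).** For general $K$, we have $g(l)\ge(1-1/K)\Delta_l-\log K$. So (11) and (12) give

$$\mathfrak M\ge(1-1/K)^3\,\Psi(u_1)-\log K.$$

Since $d'\ge d/(2K)$, (4) gives $\Psi(u_1)\ge\Psi(d/m)-\log(2K^22^K)$. The claim follows from $\log(2K^32^K)\le3K$.

**The data term in (6).** This is the usual Assouad argument. Let $Q$ be uniform on $[d]\times\{\pm1\}$, and take the models

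$$p_\sigma(i,e)=\frac{1+\gamma\sigma_ie}{2d},\qquad\sigma\in\{\pm1\}^d,\quad\gamma^2=\frac d{6n}.$$

They lie in an exponential family with Lipschitz constant $\operatorname{artanh}\gamma\le1$. They also satisfy $p_\sigma\le2q$, which implies the ROC condition. Let $P=p_\sigma$ with $\sigma$ uniform.

Queries reveal nothing about $\sigma$. Flipping $\sigma_i$ changes the law of the data by a KL divergence of at most $3n\gamma^2/d=1/2$. By Pinsker's inequality, with probability at least $1/4$, $\hat p$ fails to order $(i,1)$ and $(i,-1)$ correctly.

In that event $|y|\ge\gamma$ at one of these two points. That point contributes at least $\psi(-\gamma)/(4d)\ge\gamma^2/(12d)$ to (10). Summing over $i$ gives $\mathfrak M\ge\gamma^2/48=d/(288n)$. ∎

### A.4 Proof of Proposition 1

Let $P=Q$ be uniform on $N=4(n+m)$ points. Draw a point $x^*$ and a sign $\sigma$ uniformly and independently, and set

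$$f(x;\theta)=\log q(x)+B(1-\sigma\theta)\,\mathbf 1\{x=x^*\},\qquad\theta\in[-1,1].$$

Then $p_\sigma=P$ and $Z(\sigma)=1$.

Until the algorithm sees $x^*$, it behaves as it would for $f=\log q$. That run is independent of $(x^*,\sigma)$ and visits at most $N/4$ points. So with probability at least $3/8$, it misses $x^*$ and returns $\hat\theta$ with $\sigma\hat\theta\le0$.

In that event $E:=B(1-\sigma\hat\theta)\ge B$, and

$$\mathrm{KL}(P\|p_{\hat\theta})=\log Z(\hat\theta)-\frac EN\ge E-\log N-\frac EN\ge\frac B2-\log N.$$

The divergence is nonnegative otherwise. Hence the bound holds on average over $(x^*,\sigma)$, and therefore for some choice of them. ∎
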